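\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Entropy of sums of positively related indicators: an asymptotically sharp bound and an entropic central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract}
We prove that a sum $W$ of positively related indicators with means $p_i$ has entropy at least $\frac12\log(2\pi em)-\frac1{2m}$, where $m=(\sum_ip_i(1-p_i))^2/\Var W$. The bound is asymptotically attained for every fixed ratio of $\Var W$ to the variance under independence. This answers a question of Daly (2026). We then strengthen Newman's central limit theorem for fields of indicators. For a stationary, ergodic, positively related field on $\Z^d$ with summable covariances, sums over boxes approach a discretised normal law in total variation and in relative entropy, provided that the value at the origin is not determined by the other values. Without this proviso, the same holds after the values of the sum are grouped into intervals of a fixed length. The pointwise local limit theorem also holds if the covariances have a finite moment of some order greater than $d$, and for the plus state of any Ising ferromagnet with summable translation-invariant couplings and finite susceptibility.

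\section{Introduction and main results}

Let $X_1,\ldots,X_n$ be indicator random variables with means $p_i\in(0,1)$, and let $W$ be their sum. We study the entropy
\[
H(W)=-\sum_k\PP(W=k)\log\PP(W=k)
\]
when the indicators are \emph{positively related} in the sense of \cite{bhj92}. This means that
\begin{equation}\label{eq:PR}
\Cov\big(X_i,\,g(X_j:j\neq i)\big)\geq0
\end{equation}
for every $i$ and every increasing function $g$. Equivalently, $\E[g\,|\,X_i=1]\geq\E[g\,|\,X_i=0]$, and in this form it is clear that \eqref{eq:PR} extends to increasing functions which also depend on $X_i$. An infinite family is positively related if all its finite subfamilies are. Reversing \eqref{eq:PR} defines negative relation.

The main source of examples is association, the property that any two increasing functions of the family have non-negative covariance. It covers the following.
\begin{itemize}
\item Increasing events in a product space, such as the presence of given subgraphs in a random graph, or the membership of given vertices in an infinite percolation cluster.
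\item Spins of an Ising ferromagnet, and other systems obeying the FKG inequality \cite{fkg71}.
\end{itemize}
Positive relation is also preserved by mixing laws with the same means $p_i$, because \eqref{eq:PR} is then linear in the law.

Daly \cite{d26}, building on \cite{h01,y08}, bounds the entropy of a sum of negatively related indicators above by a binomial entropy. For positively related indicators with a common mean he shows that $W$ dominates a binomial in the convex order. This yields an entropy bound when $W$ is log-concave, and he leaves open the problem of bounding the entropy in general. The difficulty is that the mass function of $W$ can be very irregular. For instance, repeating each of several independent indicators $r$ times gives a sum supported on the multiples of $r$.

Write
\[
\sigma^2=\Var W\,,\qquad v=\sum_{i=1}^np_i(1-p_i)\,,\qquad m=\frac{v^2}{\sigma^2}\,.
\]
Positive relation gives $m\leq v\leq\sigma^2$. Every integer-valued random variable $V$ satisfies Massey's inequality \cite{m88},
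\begin{equation}\label{eq:Massey}
H(V)\leq\tfrac12\log\big(2\pi e(\Var V+\tfrac1{12})\big)\,.
\end{equation}
Our first result is a lower bound of the same form, with $m$ in place of the variance.

\begin{theorem}\label{thm:Lower}
If $X_1,\ldots,X_n$ are positively related, then
\begin{equation}\label{eq:Lower}
H(W)\geq\frac12\log(2\pi em)-\frac1{2m}\qquad\text{and}\qquad\max_k\PP(W=k)\leq\frac1{\sqrt m}\,.
\end{equation}
Both bounds hold, with the same $m$, for $F(X_1,\ldots,X_n)$ in place of $W$, whenever $F:\{0,1\}^n\to\mathbb{R}$ is strictly increasing in each coordinate.
\end{theorem}

The error term has the right order: a Poisson law with mean $m$, which is a limit of binomial laws, has entropy $\frac12\log(2\pi em)-\frac1{12m}+O(m^{-2})$; see \cite{aly10}. The main term is exact for every fixed strength of dependence.

\begin{theorem}\label{thm:Sharp}
Fix $p\in(0,1)$ and a real number $r\geq1$. For each large $n$ there are exchangeable, positively related indicators $X_1,\ldots,X_n$ with mean $p$ such that, as $n\to\infty$,
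\[
\sigma^2/v\to r\qquad\text{and}\qquad H(W)-\tfrac12\log(2\pi em)\to0\,.
\]
\end{theorem}

Thus, if positive relation multiplies the binomial variance by $r$, the least possible entropy is asymptotically that of a binomial distribution with $n/r$ trials.

These results can be read as statements about normal approximation. If $\varphi_W$ is the normal density with the mean and variance of $W$, then
\begin{equation}\label{eq:RelEnt}
\sum_k\PP(W=k)\log\frac{\PP(W=k)}{\varphi_W(k)}=\frac12\log(2\pi e\sigma^2)-H(W)\leq\log\frac{\sigma^2}{v}+\frac1{2m}\,.
\end{equation}
The left-hand side is the relative entropy of $W$ from a discretised normal law, up to a normalising term that vanishes as $\sigma\to\infty$. When $v\to\infty$ and $\sigma^2/v\to r$, its limit points lie in $[0,\log r]$. Theorem \ref{thm:Sharp} attains the upper end. We show next that ergodic fields attain the lower end, apart from one arithmetic obstruction.

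Let $X=(X_x:x\in\Z^d)$ be a stationary field of indicators with mean $p\in(0,1)$ and susceptibility
\[
\chi=\sum_{x\in\Z^d}\Cov(X_0,X_x)\,.
\]
Let $W_n$ be the sum of the field over $\Lambda_n=\{1,\ldots,n\}^d$, and let $\varphi_n$ be the normal density with the mean and variance of $W_n$. Newman \cite{n80} proved that $W_n$ is asymptotically normal in distribution if $X$ is associated and $\chi<\infty$. Such a field is mixing, and hence ergodic, by the covariance inequalities in \cite{n80}. So the following theorem applies to every field of indicators covered by Newman's.

\begin{theorem}\label{thm:CLT}
Let $X$ be stationary, ergodic and positively related, with $\chi<\infty$. There is an integer $h$ with $1\leq h\leq\chi/(p(1-p))$ such that, as $n\to\infty$,
\begin{equation}\label{eq:TV}
\sum_{k\in\Z}\big|\PP(\lfloor W_n/h\rfloor=k)-h\varphi_n(hk)\big|\to0
\end{equation}
and
\begin{equation}\label{eq:EntCLT}
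H(\lfloor W_n/h\rfloor)=\tfrac12\log(2\pi e\chi n^d)-\log h+o(1)\,.
\end{equation}
We may take $h=1$ if $X_0$ is not almost surely a function of $(X_x:x\neq0)$, and also if $\chi<2p(1-p)$.
\end{theorem}

No Markov property or rate of mixing is assumed here. Polynomial decay of the covariances gives a pointwise result too. We write $|x|$ for the maximum norm.

\begin{theorem}\label{thm:LLT}
In the setting of Theorem \ref{thm:CLT}, suppose also that
\begin{equation}\label{eq:Moment}
\sum_{x\in\Z^d}|x|^{d+\eta}\Cov(X_0,X_x)<\infty\quad\text{for some }\eta>0\,.
\end{equation}
Then, with the same $h$,
\[
n^{d/2}\sup_{k\in\Z}\big|\PP(\lfloor W_n/h\rfloor=k)-h\varphi_n(hk)\big|\to0\,.
\]
\end{theorem}

For example, both theorems apply with $h=1$ to the number of vertices of $\Lambda_n$ in the infinite cluster of supercritical bond percolation, with $d\geq2$ and edge probability less than $1$. The covariances decay exponentially because the radius of a finite cluster has exponential tails \cite[Chapter 8]{g99}, and with positive probability a single edge at the origin controls $X_0$ and no other $X_x$.

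\begin{remark}
The integer $h$ is needed, and the threshold $2p(1-p)$ is optimal. Let $d=1$ and $X_x=\beta_{\lfloor(x+\epsilon)/2\rfloor}$, where $\epsilon$ and the $\beta_j$ are independent indicators with mean $1/2$. This field is stationary and ergodic, and it is positively related as a mixture of two associated fields with the same means. Here $\chi=1/2=2p(1-p)$. For even $n$, the sum $W_n$ is even with probability $3/4$, so \eqref{eq:TV} fails with $h=1$.
\hfill$\square$
\end{remark}

\begin{remark}
For independent, identically distributed summands, the entropic central limit theorem is due to Barron \cite{b86}, and a lattice version is proved by Gavalakis and Kontoyiannis \cite{gk24}. The closest earlier result for dependent fields is that of Johnson \cite{j06}, who treats FKG systems with finite susceptibility by perturbing the variables with normal noise. Such smoothing removes the fine structure that determines $H(W_n)$. Wood \cite{w85} gives a local limit theorem for certain associated sequences under further assumptions. Local limit theorems which use Gibbsian or product structure appear in \cite{dt77,pp11}, and Wasserstein bounds under association in \cite{gw18}. For finite families, Sason \cite{s12} estimates $H(W)$ through Poisson approximation in total variation. We know of no earlier result giving \eqref{eq:TV} or \eqref{eq:EntCLT} under Newman's hypotheses.
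\hfill$\square$
\end{remark}

The proofs, in Section \ref{sec:Proofs}, compare the mass function of $W$ with the function $k\mapsto\Cov(W,\ind\{W>k\})$. Up to normalisation, this is the zero-bias density of \cite{gr97}. For continuous laws, such comparisons are used to bound total variation in \cite{cpu94} and entropy in \cite{nps14}. We also use monotone couplings as in \cite{bhj92}, and the idea from \cite{rr15} that a local modification of the configuration can prove smoothness of a lattice distribution. Section \ref{sec:Conc} treats long-range ferromagnets and negatively related fields.

\section{Proofs of main results}\label{sec:Proofs}

We write $\E[V;A]=\E[V\ind_A]$. Throughout, $G$ is a standard normal random variable, with density $\varphi$ and distribution function $\Phi$.

\subsection{Proof of Theorem \ref{thm:Lower}}

Let $Y=F(X_1,\ldots,X_n)$ take the values $y_1<\cdots<y_K$ with positive probabilities $f_1,\ldots,f_K$, and put $y_0=-\infty$. Define
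\[
c_k=\Cov(W,\ind\{Y>y_k\})\,,\qquad\bar c_k=\frac{c_{k-1}+c_k}2\,,\qquad T=\frac12\sum_{i=1}^n|X_i-p_i|\,.
\]
Then $c_0=c_K=0$, and $0\leq c_k\leq\sigma/2$ by positive relation and the Cauchy--Schwarz inequality. Since $|X_i-p_i|=p_i+(1-2p_i)X_i\geq p_i(1-p_i)$, and all the covariances $\Cov(X_i,X_j)$ are non-negative,
\begin{equation}\label{eq:T}
\E T=v\,,\qquad T\geq v/2\,,\qquad\Var T\leq\sigma^2/4\,.
\end{equation}

\begin{lemma}\label{lem:Atom}
For $k=1,\ldots,K$ we have $\E[T;Y=y_k]\leq\bar c_k$.
\end{lemma}
\begin{proof}
Let $\psi=\ind\{Y>y_k\}+\frac12\ind\{Y=y_k\}$, so that $\Cov(W,\psi)=\bar c_k$. Fix $i$, and let $g$ be the indicator that $F$ exceeds $y_k$ when $X_i$ is replaced by $1$. This is an increasing function of the other indicators. If $X_i=1$ then $g=\ind\{Y>y_k\}$. If $X_i=0$ then $g\geq\ind\{Y\geq y_k\}$, because $F$ is strictly increasing. In both cases
\[
(X_i-p_i)(\psi-g)\geq\tfrac12|X_i-p_i|\ind\{Y=y_k\}\,.
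\]
Take expectations, use $\Cov(X_i,g)\geq0$, and sum over $i$.
\end{proof}

With \eqref{eq:T}, this gives
\begin{equation}\label{eq:fk}
vf_k\leq2\bar c_k\leq\sigma\,,
\end{equation}
which proves the second bound in \eqref{eq:Lower}. The constant in the first comes from the following variational inequality, in which the Gaussian profile $\varphi\circ\Phi^{-1}$ is extremal.

\begin{lemma}\label{lem:Var}
Let $L:[0,1]\to[0,\infty)$ be Lipschitz, with $L(0)=L(1)=0$ and $\int_0^1(L')^2\leq\sigma^2$. Then
\[
\int_0^1\log L\leq\log\sigma-\tfrac12\log(2\pi e)\,.
\]
\end{lemma}
\begin{proof}
Since $\Phi(G)$ is uniform and $\E\log\varphi(G)=-\frac12\log(2\pi e)$, Jensen's inequality gives
\[
\int_0^1\log L+\tfrac12\log(2\pi e)=\E\log\frac{L(\Phi(G))}{\varphi(G)}\leq\log\int_{\mathbb{R}}L(\Phi(x))\,dx\,.
\]
As $xL(\Phi(x))\to0$ when $|x|\to\infty$, integration by parts shows that the last integral equals $-\E[G\,L'(\Phi(G))]$. This is at most $\sigma$ by the Cauchy--Schwarz inequality.
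\end{proof}

By Lemma \ref{lem:Atom} and the conditional form of Jensen's inequality,
\begin{equation}\label{eq:Split}
H(Y)\geq\sum_kf_k\log\frac{\E[T\,|\,Y=y_k]}{\bar c_k}\geq\E\log T-\sum_kf_k\log\bar c_k\,.
\end{equation}
The function $t^{-2}(t-\log(1+t))=\int_0^1s(1+st)^{-1}ds$ decreases in $t$, so $\log(1+t)\geq t-(4\log2-2)t^2$ for $t\geq-1/2$. Taking $t=T/v-1$ and using \eqref{eq:T},
\begin{equation}\label{eq:logT}
\E\log T\geq\log v-\frac{\log2-1/2}m\,.
\end{equation}

For the remaining sum, let $L$ interpolate linearly between the values $L(f_1+\cdots+f_k)=c_k$, $k=0,\ldots,K$. Its slope on the $k$th interval is $-w_k$, where $w_k=\E[W\,|\,Y=y_k]-\E W$. Hence $\int_0^1(L')^2=\sum_kf_kw_k^2\leq\sigma^2$. Put $\delta_k=|c_k-c_{k-1}|/(2\bar c_k)$. Then $\delta_k\leq1$, and $\delta_k\leq|w_k|/v$ by \eqref{eq:fk}. The average of $\log L$ over the $k$th interval is
\begin{align*}
\log\bar c_k+\frac12\int_{-1}^1\log(1+\delta_ks)\,ds&=\log\bar c_k-\sum_{j\geq1}\frac{\delta_k^{2j}}{2j(2j+1)}\\
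&\geq\log\bar c_k-(1-\log2)\delta_k^2\,.
\end{align*}
Multiplying by $f_k$, summing, and applying Lemma \ref{lem:Var}, we obtain
\begin{equation}\label{eq:logc}
\sum_kf_k\log\bar c_k\leq\log\sigma-\tfrac12\log(2\pi e)+\frac{1-\log2}m\,.
\end{equation}
Substituting \eqref{eq:logT} and \eqref{eq:logc} into \eqref{eq:Split} proves Theorem \ref{thm:Lower}.

\subsection{Proof of Theorem \ref{thm:Sharp}}

Let $M=\lfloor n/r\rfloor$, $\rho=n/M$ and $x_j=\lfloor j\rho\rfloor$, so that $0=x_0<\cdots<x_M=n$. Define a mass function $f_0,\ldots,f_M$ by
\begin{equation}\label{eq:Rec}
(1-p)x_{j+1}f_{j+1}=p(n-x_j)f_j\,,\qquad j=0,\ldots,M-1\,.
\end{equation}
Draw $J$ from this mass function, and let $X_1,\ldots,X_n$ be the indicators of a uniformly chosen subset of size $W=x_J$. Summing \eqref{eq:Rec} gives $\E W=np$, so each $X_i$ has mean $p$. By \eqref{eq:Rec} again, for $0\leq j<M$,
\[
b_j:=\PP(J=j\,|\,X_i=0)=\frac{(n-x_j)f_j}{n(1-p)}=\frac{x_{j+1}f_{j+1}}{np}=\PP(J=j+1\,|\,X_i=1)\,.
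\]
So the indicators other than $X_i$ describe a uniform subset whose size, with probability $b_j$, is $x_j$ given $X_i=0$ and is $x_{j+1}-1\geq x_j$ given $X_i=1$. This proves positive relation. It also gives
\[
\sigma^2/v=\sum_jb_j(x_{j+1}-x_j)\leq\rho+1\,.
\]
Hence $m\to\infty$, and $\max_jb_j\to0$ by the second bound in \eqref{eq:Lower}. The ratio $b_j/b_{j-1}=p(n-x_j)/((1-p)x_j)$ decreases in $j$, so $(b_j)$ is unimodal. Write $x_j=j\rho-\epsilon_j$ with $0\leq\epsilon_j<1$, and put $b_{-1}=b_M=0$. Summation by parts gives
\[
|\sigma^2/v-\rho|=\Big|\sum_{j=0}^M\epsilon_j(b_j-b_{j-1})\Big|\leq2\max_jb_j\to0\,.
\]
Finally, $J=(W+\epsilon_J)/\rho$ has variance at most $(\sigma+1)^2/\rho^2\sim m$. Since $H(W)=H(J)$, inequality \eqref{eq:Massey} gives $H(W)\leq\frac12\log(2\pi em)+o(1)$, and Theorem \ref{thm:Lower} gives the reverse inequality.

\subsection{Proof of Theorem \ref{thm:CLT}}\label{sec:CLT}

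Write $N=n^d$, $v_0=p(1-p)$, $\sigma_n^2=\Var W_n$ and $f_n(k)=\PP(W_n=k)$. From now on, $C$ denotes a constant which may depend on the law of the field and may change between appearances. Since $\sigma_n^2\leq\chi N$, Theorem \ref{thm:Lower} gives
\begin{equation}\label{eq:Sup}
\sup_kf_n(k)\leq CN^{-1/2}\,.
\end{equation}

By positive relation and Strassen's theorem (see \cite[Theorem II.2.4]{l85}), there are random configurations $\xi\leq\xi'$ whose laws are those of $X$ given $X_0=0$ and given $X_0=1$, respectively. Let $\mathcal{C}$ be the set of sites at which they differ, and let $D$ be its size. Then $0\in\mathcal{C}$, and
\begin{equation}\label{eq:Cluster}
\PP(x\in\mathcal{C})=\Cov(X_0,X_x)/v_0\,,\qquad\E D=\chi/v_0<\infty\,.
\end{equation}

We keep this coupling fixed and place the box at random. Let $U_n$ be uniform on $\Lambda_n$ and independent of all other randomness, and put
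\[
B_n=\Lambda_n-U_n\,,\qquad S_n(\omega)=\sum_{x\in B_n}\omega_x\,,\qquad D_n=S_n(\xi')-S_n(\xi)\,.
\]
The box $B_n$ always contains the origin, and contains any given site with probability tending to $1$. Hence $1\leq D_n\leq D$ and $\E[D-D_n]\to0$. For any $g$ and any $x\in\Lambda_n$,
\[
\Cov(X_x,g(W_n))=v_0\big(\E[g(W_n)\,|\,X_x=1]-\E[g(W_n)\,|\,X_x=0]\big)\,.
\]
Translating $x$ to the origin and summing over $x$, we find that
\begin{equation}\label{eq:Stein}
\Cov(W_n,g(W_n))=v_0N\,\E\big[g(S_n(\xi)+D_n)-g(S_n(\xi))\big]\,.
\end{equation}
In particular $\sigma_n^2=v_0N\,\E D_n\sim\chi N$, and
\begin{equation}\label{eq:z}
z_n(k):=\frac{\Cov(W_n,\ind\{W_n>k\})}{\sigma_n^2}=\frac1{\E D_n}\sum_{i\geq0}\PP(D_n>i,\,S_n(\xi)=k-i)\,.
\end{equation}

In this subsection $\|\cdot\|$ is the $\ell^1$ norm for functions on $\Z$, and $a_n\approx b_n$ means that $\|a_n-b_n\|\to0$. Call a random configuration \emph{regular} if its law has a bounded density with respect to the law of $X$. Both $\xi$ and $\xi'$ are regular. The next lemma shows that the sum over the random box is asymptotically independent, in total variation, of any fixed event.

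\begin{lemma}\label{lem:Forget}
Let $\zeta$ be regular and let $A$ be an event, with $(\zeta,\ind_A)$ not depending on $n$ and independent of $U_n$. Then
\begin{equation}\label{eq:F1}
\PP(A,\,S_n(\zeta)=\cdot\,)\approx\PP(A)f_n\,.
\end{equation}
\end{lemma}
\begin{proof}
The measure $\PP(A,\zeta\in\cdot\,)$ has a bounded density $\kappa$ with respect to the law of $X$, and $\E\kappa(X)=\PP(A)$. Let $(\theta_x\omega)_y=\omega_{x+y}$ and $\mathcal{M}_n\kappa=N^{-1}\sum_{x\in\Lambda_n}\kappa\circ\theta_x$. The sum of $\theta_xX$ over $\Lambda_n-x$ is $W_n$, so stationarity gives
\begin{equation}\label{eq:Transport}
\PP(A,\,S_n(\zeta)=k)=\E[\kappa(X);S_n(X)=k]=\E[\mathcal{M}_n\kappa(X);W_n=k]\,.
\end{equation}
The two sides of \eqref{eq:F1} therefore differ in norm by at most $\E|\mathcal{M}_n\kappa(X)-\E\kappa(X)|$, which tends to $0$ by the mean ergodic theorem.
\end{proof}

We record two more estimates. They are immediate for the $\ell^1$ norm, but will be needed for another norm later:
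\begin{gather}
\PP(D_n\neq D,\,S_n(\zeta)=\cdot\,)\approx0\quad\text{for }\zeta\in\{\xi,\xi'\}\,,\label{eq:F2}\\
\sup_n\|f_n\|+\sum_{i\geq0}\sup_n\|\PP(D>i,\,S_n(\xi)=\cdot\,)\|<\infty\,.\label{eq:F3}
\end{gather}

If $X_0$ is not almost surely a function of the other indicators, let $h=1$. Otherwise, let $h$ be the greatest common divisor of the support of $D$. In either case $h$ divides $D$ almost surely, so $h\leq\E D=\chi/v_0$. In particular, $h=1$ if $\chi<2v_0$. Put
\[
\bar f_n(k)=\frac1h\sum_{a=0}^{h-1}f_n(k-a)\,.
\]

\begin{lemma}\label{lem:Fixed}
We have $z_n\approx\bar f_n$.
\end{lemma}
\begin{proof}
The integers $j$ for which $f_n(\cdot+j)\approx f_n$ form a group. We first show that it contains $h$. By \eqref{eq:F1} and \eqref{eq:F2},
\begin{align*}
\PP(D=j)f_n&\approx\PP(D=j,\,S_n(\xi)=\cdot\,)\\
&\approx\PP(D=j,\,S_n(\xi')=\cdot+j)\approx\PP(D=j)f_n(\cdot+j)\,.
\end{align*}
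So the group contains the support of $D$. Suppose now that $X_0$ is not determined by the other indicators, and let $X'$ be obtained from $X$ by resampling $X_0$ from its conditional law given them. Both $X$ and $X'$ are regular. The event $A=\{X_0=0,X_0'=1\}$ has positive probability, and on it $S_n(X')=S_n(X)+1$. By \eqref{eq:F1}, the group contains $1$.

Now consider the $i$th term of the sum in \eqref{eq:z}, and let $a\in\{0,\ldots,h-1\}$ be the residue of $i$ modulo $h$. By \eqref{eq:F2}, \eqref{eq:F1} and the previous paragraph,
\[
\PP(D_n>i,\,S_n(\xi)=\cdot-i)\approx\PP(D>i)f_n(\cdot-i)\approx\PP(D>i)f_n(\cdot-a)\,.
\]
These relations may be summed over $i$, by \eqref{eq:F3} and dominated convergence. Since $h$ divides $D$, the sum of $\PP(D>i)$ over the $i\geq0$ in any one residue class is $\E D/h$. The lemma follows, because $\E D_n\to\E D$.
\end{proof}

To identify the limit we use Stein's method. Let $U$ be uniform on $[0,1]$ and independent of $X$, and put
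\[
Y_n=(W_n-pN)/\sigma_n\,,\qquad\tilde Y_n=Y_n+hU/\sigma_n\,.
\]
The random variable $W_n+hU$ has density $\bar f_n(\lfloor y\rfloor)$. Also, for any Lipschitz function $g$, Fubini's theorem gives
\[
\E[Y_ng(Y_n)]=\int_{\mathbb{R}}g'\Big(\frac{y-pN}{\sigma_n}\Big)z_n(\lfloor y\rfloor)\,dy\,.
\]
For a Borel set $A$, the equation $g'(y)-yg(y)=\ind_A(y)-\PP(G\in A)$ has a solution with $|g|\leq\sqrt{\pi/2}$ and $|g'|\leq2$; see \cite[Lemma 2.4]{cgs11}. Therefore
\begin{align*}
|\PP(\tilde Y_n\in A)-\PP(G\in A)|&\leq\big|\E[g'(\tilde Y_n)-Y_ng(Y_n)]\big|+\E\big|Y_ng(Y_n)-\tilde Y_ng(\tilde Y_n)\big|\\
&\leq2\|\bar f_n-z_n\|+\big(2+\sqrt{\pi/2}\big)h/\sigma_n\,.
\end{align*}
By Lemma \ref{lem:Fixed}, $\tilde Y_n\to G$ in total variation. Since $\int|\varphi_n'|\to0$, it follows that $\bar f_n\approx\varphi_n\approx\varphi_n(\cdot-h+1)$. As
\begin{equation}\label{eq:Group}
\PP(\lfloor W_n/h\rfloor=k)=h\bar f_n(hk+h-1)\,,
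\end{equation}
this proves \eqref{eq:TV}.

It remains to prove \eqref{eq:EntCLT}. Let $V_n=\lfloor W_n/h\rfloor$ and $s_n=\sigma_n/h$, and let $\rho_n$ be the density of $(V_n+U-pN/h)/s_n$. By \eqref{eq:TV}, $\rho_n\to\varphi$ in $L^1$. By \eqref{eq:Sup}, $\rho_n\leq C$ for all $n$. With this constant,
\[
H(V_n)-\log s_n=-\int\rho_n\log\rho_n=\int\rho_n\log\frac C{\rho_n}-\log C\,.
\]
The last integrand is non-negative. Fatou's lemma, applied along subsequences on which $\rho_n\to\varphi$ almost everywhere, gives
\[
\liminf_{n\to\infty}\big(H(V_n)-\log s_n\big)\geq\tfrac12\log(2\pi e)\,.
\]
The matching upper bound follows from \eqref{eq:Massey}, since $\Var V_n\leq(s_n+1)^2$. This proves Theorem \ref{thm:CLT}.

\subsection{Proof of Theorem \ref{thm:LLT}}

We need a version of Lemma \ref{lem:Forget} at a single value $k$. The ergodic theorem does not give this directly, since the event $\{W_n=k\}$ has vanishing probability. Instead we bound the second moment of
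\[
\ell_{n,k}=\PP(S_n(X)=k\,|\,X)\,,
\]
the proportion of the boxes $\Lambda_n-x$, $x\in\Lambda_n$, over which the field sums to $k$. We begin with a weighted analogue of Lemma \ref{lem:Atom}, which does not require \eqref{eq:Moment}. For a finite set $\Gamma\subset\Z^d$, write $W_\Gamma=\sum_{x\in\Gamma}X_x$ and $\widehat W_\Gamma=W_\Gamma-\E W_\Gamma$.

\begin{lemma}\label{lem:Weighted}
Let $\Gamma\subseteq\Lambda$ be finite subsets of $\Z^d$. Let $\Psi\geq0$ be a function of the configuration satisfying $|\Psi(\omega)-\Psi(\omega')|\leq\sum_ya_y|\omega_y-\omega_y'|$, where the $a_y\geq0$ are summable. Then, for every $k$,
\[
\frac{v_0|\Gamma|}4\,\E[\Psi(X);W_\Lambda=k]\leq\E\big[|\widehat W_\Gamma|\Psi(X)\big]+\Cov\Big(W_\Gamma,\sum_ya_yX_y\Big)\,.
\]
\end{lemma}
\begin{proof}
Let $I=\ind\{W_\Lambda=k\}$ and $\psi=\ind\{W_\Lambda>k\}+I/2$, regarded as functions of the configuration. Fix $x\in\Gamma$, and translate the coupling $(\xi,\xi')$ so that the conditioning is at $x$. Use subscripts $0$ and $1$ for values at $\xi$ and $\xi'$. The sum over $\Lambda$ is strictly larger at $\xi'$, so $\psi_1-\psi_0\geq(I_0+I_1)/2$. Hence
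\begin{align*}
\Psi_1\psi_1-\Psi_0\psi_0&=\tfrac12(\Psi_0+\Psi_1)(\psi_1-\psi_0)+\tfrac12(\psi_0+\psi_1)(\Psi_1-\Psi_0)\\
&\geq\tfrac14(\Psi_0I_0+\Psi_1I_1)-\sum_ya_y(\xi'_y-\xi_y)\,.
\end{align*}
Now $\E[\Psi(X)I(X)]$ is a convex combination of $\E[\Psi_0I_0]$ and $\E[\Psi_1I_1]$, and so is at most their sum. Taking expectations and multiplying by $v_0$ gives
\[
\Cov(X_x,\Psi(X)\psi(X))\geq\frac{v_0}4\E[\Psi(X);W_\Lambda=k]-\sum_ya_y\Cov(X_x,X_y)\,.
\]
Sum over $x\in\Gamma$ and use $0\leq\psi\leq1$.
\end{proof}

\begin{lemma}\label{lem:L2}
Under \eqref{eq:Moment}, we have $\E\ell_{n,k}^2\leq C/N$ for all $n$ and $k$.
\end{lemma}
\begin{proof}
Let $\Lambda=\Lambda_n$ and $\Lambda'=\Lambda+t$, where $s=|t|$ satisfies $1\leq s<n$. Along a suitable face of $\Lambda$ there is a slab $\Gamma\subseteq\Lambda$ of thickness $\lceil s/2\rceil$ whose distance from $\Lambda'$ exceeds $s/2$. It has $|\Gamma|\geq sN/(2n)$. Put $u(s)=\sum_{|y|>s/2}\Cov(X_0,X_y)$. Lemma \ref{lem:Weighted} with $\Psi=\ind\{W_{\Lambda'}=k\}$ gives
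\[
\frac{v_0|\Gamma|}4\,\PP(W_\Lambda=W_{\Lambda'}=k)\leq\E\big[|\widehat W_\Gamma|;W_{\Lambda'}=k\big]+|\Gamma|u(s)\,.
\]
Apply the lemma again, with $\Lambda'$ as both of the sets and with $\Psi=|\widehat W_\Gamma|$. By the Cauchy--Schwarz inequality,
\[
\frac{v_0N}4\,\E\big[|\widehat W_\Gamma|;W_{\Lambda'}=k\big]\leq2\sqrt{\Var W_{\Lambda'}\Var W_\Gamma}\leq2\chi\sqrt{N|\Gamma|}\,.
\]
Together these show that
\[
\PP(W_\Lambda=W_{\Lambda+t}=k)\leq\frac CN\sqrt{\frac ns}+Cu(s)\,.
\]
By stationarity, it follows that
\[
N\,\E\ell_{n,k}^2\leq\sum_{|t|<n}\PP(W_\Lambda=W_{\Lambda+t}=k)\leq1+C\sum_{s=1}^{n-1}s^{d-1}\Big(\frac1N\sqrt{\frac ns}+u(s)\Big)\,.
\]
This is bounded, since $\sum_ss^{d-1}u(s)\leq C\sum_y|y|^d\Cov(X_0,X_y)<\infty$.
\end{proof}

We now verify \eqref{eq:F1}, \eqref{eq:F2} and \eqref{eq:F3} for the norm $\|a\|=\sqrt N\sup_k|a(k)|$.

Let $\zeta$, $A$ and $\kappa$ be as in Lemma \ref{lem:Forget}, and let $K$ bound the density of $\zeta$, so that we may take $0\leq\kappa\leq K$. Then $\PP(A,S_n(\zeta)=k)=\E[\kappa(X)\ell_{n,k}]$ and $f_n(k)=\E\ell_{n,k}$. Fix an integer $R$ and write
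\[
\kappa-\PP(A)=(\kappa-\mathcal{M}_R\kappa)+(\mathcal{M}_R\kappa-\PP(A))\,.
\]
For the first part, use the second equality in \eqref{eq:Transport}, which holds for any bounded function, together with \eqref{eq:Sup} and the bound $|\mathcal{M}_n(\kappa-\mathcal{M}_R\kappa)|\leq KdR/n$. For the second part, use the Cauchy--Schwarz inequality and Lemma \ref{lem:L2}. This gives
\[
\|\PP(A,\,S_n(\zeta)=\cdot\,)-\PP(A)f_n\|\leq\frac{CKR}n+C\sqrt{\Var\mathcal{M}_R\kappa(X)}\,.
\]
Letting $n\to\infty$ and then $R\to\infty$ proves \eqref{eq:F1}.

Since $\E\kappa(X)^2\leq K\PP(A)$, Lemma \ref{lem:L2} also gives
\begin{equation}\label{eq:Sqrt}
\|\PP(A,\,S_n(\zeta)=\cdot\,)\|\leq C\sqrt{\PP(A)}\quad\text{for }\zeta\in\{\xi,\xi'\}\,.
\end{equation}
Let $Q_R=\{x:|x|\leq R\}$. If $D_n\neq D$, then $\mathcal{C}\not\subseteq Q_R$ or $Q_R\not\subseteq B_n$. The second event depends only on $U_n$ and has probability at most $2dR/n$. Given $U_n$, the mass function of $S_n(\zeta)$ is at most $Kf_n$. So by \eqref{eq:Sqrt} and \eqref{eq:Sup}, the left-hand side of \eqref{eq:F2} has norm at most $C\,\PP(\mathcal{C}\not\subseteq Q_R)^{1/2}+CR/n$. As $\mathcal{C}$ is almost surely finite, \eqref{eq:F2} follows.

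At least half of the $D$ sites $x\in\mathcal{C}$ satisfy $(2|x|+1)^d\geq D/2$. Hence, by \eqref{eq:Cluster} and \eqref{eq:Moment},
\[
\E D^{2+\eta/d}\leq C\,\E\sum_{x\in\mathcal{C}}(2|x|+1)^{d+\eta}<\infty\,.
\]
Thus $\sum_i\PP(D>i)^{1/2}<\infty$, and \eqref{eq:F3} follows from \eqref{eq:Sqrt} and \eqref{eq:Sup}.

The proof of Lemma \ref{lem:Fixed} used only these three estimates and the translation invariance of the norm. We conclude that $\sqrt N\sup_k|z_n(k)-\bar f_n(k)|\to0$. Finally, with $y=(k-pN)/\sigma_n$,
\[
\sigma_nz_n(k)=\E[Y_n;Y_n>y]\qquad\text{and}\qquad\sigma_n\varphi_n(k)=\E[G;G>y]\,.
\]
We showed in Section \ref{sec:CLT} that $\tilde Y_n$, and hence $Y_n$, converges in distribution to $G$. Since $\E Y_n^2=1$ and $\Phi$ is continuous, the difference of these two expectations tends to $0$ uniformly in $y$. Therefore $\sqrt N\sup_k|\bar f_n(k)-\varphi_n(k)|\to0$. Theorem \ref{thm:LLT} follows from \eqref{eq:Group} and the bound $|\varphi_n'|\leq C/N$.

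\section{Concluding remarks and extensions}\label{sec:Conc}

Theorems \ref{thm:Lower} and \ref{thm:Sharp} identify how much entropy positive relation can remove, and Theorem \ref{thm:CLT} shows that an ergodic field with finite susceptibility loses at most $\log h$. We do not know whether \eqref{eq:Moment} can be dropped from Theorem \ref{thm:LLT} in general. The first extension below shows that it can be dropped for ferromagnets.

\subsection{Ferromagnets with long-range interactions}

Let $J:\Z^d\to[0,\infty)$ be symmetric and summable with $J(0)=0$, and let $b\in\mathbb{R}$. Let $X_x$ be the indicator that the spin at $x$ is positive in the plus state of the Ising model with couplings $J$ and external field $b$. This field is stationary and associated, and
\[
\gamma_x:=\PP(X_x=1\,|\,X_y:y\neq x)=\frac12+\frac12\tanh\Big(b+\sum_yJ(y-x)(2X_y-1)\Big)\,.
\]
In zero field, $\chi<\infty$ at all temperatures above the critical one \cite{abf87}. The local limit theorems of \cite{cct79} and \cite{em22} allow couplings of either sign, but assume faster decay and sufficiently high temperature, respectively.

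\begin{theorem}
If this field has $\chi<\infty$, then
\[
H(W_n)=\tfrac12\log(2\pi e\chi n^d)+o(1)\qquad\text{and}\qquad n^{d/2}\sup_k|\PP(W_n=k)-\varphi_n(k)|\to0\,.
\]
\end{theorem}
\begin{proof}
Since $0<\gamma_0<1$, Theorem \ref{thm:CLT} applies with $h=1$. For the pointwise statement we bound the increments of $f_n$, in the manner of \cite{rr15}. Let
\[
R^+=\sum_{x\in\Lambda_n}(1-X_x)\gamma_x\,,\qquad R^-=\sum_{x\in\Lambda_n}X_x(1-\gamma_x)\,.
\]
Both have mean $\alpha N$, where $\alpha=\E[\gamma_0(1-\gamma_0)]>0$. Conditioning the $x$th terms on $(X_y:y\neq x)$ shows that $\E[R^+;W_n=k]=\E[R^-;W_n=k+1]$. Hence
\begin{multline}\label{eq:Incr}
\alpha N|f_n(k+1)-f_n(k)|\\
\leq\E\big[|R^+-\alpha N|;W_n=k\big]+\E\big[|R^--\alpha N|;W_n=k+1\big]\,.
\end{multline}
Each $R\in\{R^+,R^-\}$ satisfies the Lipschitz condition of Lemma \ref{lem:Weighted} with $a_y=\ind\{y\in\Lambda_n\}+\sum_{x\in\Lambda_n}J(y-x)$. Let $M=\sum_ya_yX_y$. Both $M+R$ and $M-R$ are increasing, so association gives $\Var R\leq\Var M\leq\chi\sum_ya_y^2\leq CN$.

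Lemma \ref{lem:Weighted}, with $\Gamma=\Lambda=\Lambda_n$ and $\Psi=|R-\alpha N|$, now shows that the right-hand side of \eqref{eq:Incr} is bounded. So $e_n=f_n-\varphi_n$ has increments at most $C/N$. Summing the increments of $e_n^2$ gives $\sup_ke_n(k)^2\leq(C/N)\sum_k|e_n(k)|$, which is $o(1/N)$ by \eqref{eq:TV}.
\end{proof}

\subsection{Negatively related indicators}

Under negative relation, a fixed ratio $\sigma^2/v$ does not keep the entropy within a bounded distance of $\log\sigma$. For even $n$, take $n$ independent indicators of mean $1/2$ with probability $1-\epsilon$, and otherwise take $n/2$ such indicators together with their complements. This mixture is negatively related and has $\sigma^2=(1-\epsilon)v$, but $H(W)\leq\frac{1-\epsilon}2\log n+O(1)$. Convergence in total variation nevertheless persists for ergodic fields, and there is no arithmetic obstruction.

\begin{theorem}
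Let $X$ be a stationary, ergodic, negatively related field of indicators on $\Z^d$. Then the series defining $\chi$ converges absolutely. If $\chi>0$, then
\[
\sum_k|\PP(W_n=k)-\varphi_n(k)|\to0\,.
\]
\end{theorem}
\begin{proof}
We use the notation of Section \ref{sec:CLT}. Since
\[
0\leq\sigma_n^2/N=v_0-\sum_{x\neq0}|\Cov(X_0,X_x)|\,\PP(x\in B_n)\,,
\]
Fatou's lemma gives the absolute convergence. Couple $\xi$ and $\xi'$ so that $\xi'_x\leq\xi_x$ for $x\neq0$. The set $\mathcal{C}$ on which they differ then has finite mean size. Put $D=\sum_x(\xi_x'-\xi_x)$. We have $D\leq D_n\leq1$, $\E|D-D_n|\to0$ and $\E D=\chi/v_0>0$. In particular, $\PP(D=1)>0$.

Identity \eqref{eq:Stein}, Lemma \ref{lem:Forget} and \eqref{eq:F2} hold as before. So the first step in the proof of Lemma \ref{lem:Fixed} gives $f_n(\cdot+1)\approx f_n$. In place of \eqref{eq:z} we have
\[
\E D_n\cdot z_n(k)=\PP(D_n=1,\,S_n(\xi)=k)-\sum_{i\geq1}\PP(D_n\leq-i,\,S_n(\xi)=k+i)\,.
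\]
The $i$th term of the sum has $\ell^1$ norm at most $\PP(D\leq-i)$, which is summable. Applying \eqref{eq:F2} and \eqref{eq:F1} term by term gives $\E D_n\cdot z_n\approx\E D\cdot f_n$, and so $z_n\approx f_n$. The application of Stein's method after Lemma \ref{lem:Fixed}, with $h=1$, completes the proof.
\end{proof}

\end{document}
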